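# Learning Direct Causes from Limited Interventions at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Data collected in several environments can reveal the direct causes of an outcome, because the causal mechanism of the outcome stays fixed while other associations change. In this work, we study linear models under *limited interventions*, where only the children of the outcome are known to be perturbed and the learner is not told which variables they are. Existing estimators for this regime search over subsets of covariates, need additional conditions, or converge slowly. We introduce `ReflectLasso`, which estimates the causal coefficients through a sequence of convex regression problems. With $n$ samples per environment, $d$ covariates, a Markov blanket of size $s$, and noise interventions of strength $\lambda$, its error is $O(\lambda^{-1}\sqrt{s\log(dn)/n})$ for any fixed number of environments. It needs no faithfulness condition and no ordering of the environments by noise level. We prove a matching minimax lower bound for two environments. We also show that when interventions on the children may be correlated with weak interventions elsewhere, the minimax rate drops to $n^{-1/6}$. The same algorithm attains this rate up to a logarithmic factor.

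## 1. Introduction

Predictive models often rely on associations that do not survive a change of environment. For example, pneumonia detectors have been found to exploit cues that identify the hospital (Zech et al., 2018). In gene expression data, the best predictors of a gene include its downstream targets as well as its regulators (Meinshausen et al., 2016). Such examples have motivated methods that compare environments in order to separate the causes of an outcome from its effects.

These methods fall roughly into three categories: 1) *subset search*, which looks for covariates on which the regression is the same in all environments (Peters et al., 2016; Fan et al., 2024); 2) *moment invariance*, which equalizes the inner products between the residual and the covariates (Rothenhäusler et al., 2019); 3) *risk invariance*, which equalizes the loss across environments (Krueger et al., 2021; Wang et al., 2024).

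In this paper, we focus on limited interventions. We require only that the noise level of each child of the outcome varies across environments. Some condition of this kind is necessary, since an unperturbed child may be indistinguishable from a parent. It is much weaker than perturbing every covariate, which is unrealistic when there are thousands of them.

Subset search can achieve sparse-regression rates, but its general formulation is NP-hard (Gu et al., 2025). The known efficient methods need more perturbations, need additional structure, or have slower rates (see Section 2.1). To our knowledge, it has remained open whether a polynomial-time estimator can reach the sparse parametric rate under limited interventions. We show that one can.

Our contributions are as follows.

- We develop `ReflectLasso`, a polynomial-time algorithm that alternates between two penalized regressions. It has error $O(\lambda^{-1}\sqrt{s\log(dn)/n})$. Two environments suffice, and the non-descendants of the outcome may change arbitrarily.
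- We prove a lower bound with the same dependence on $\lambda$, $s$ and $n$. The logarithmic factors also match in polynomial regimes.
- We study correlated interventions under a dominance condition. In fixed dimension, the minimax rate is $(\lambda^2n)^{-1/6}$ up to a logarithmic factor, and our algorithm attains it.

## 2. Problem Formulation

Let $W=(Y,X_1,\dots,X_d)$, where the outcome $Y$ has index $0$. There are $E\ge2$ environments. From environment $e$ we observe i.i.d. samples $W^e_1,\dots,W^e_n$, independently across environments. We write $N=nE$, $\operatorname{avg}_e=\frac1E\sum_e$, $S_e=\mathbb E_e[WW^\top]$, and $S=\operatorname{avg}_eS_e$.

**Definition 2.1 (Causal model).** The covariates are divided into non-descendants and descendants of $Y$. In every environment,
$$Y=\beta^{*\top}X+\varepsilon,\qquad X_j=\sum_lB_{jl}W_l+\xi_j\quad\text{for each descendant }j.\tag{1}$$
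The vector $\beta^*$ is supported on the non-descendants. The descendants are ordered, and each depends only on non-descendants, $Y$, and earlier descendants. Neither $\beta^*$ nor $B$ depends on $e$. For a non-descendant $j$, we set $\xi_j=X_j$. We require
$$\mathbb E_e[\varepsilon^2]=\sigma^2,\qquad \mathbb E_e[\varepsilon\,\xi_j]=0\qquad\text{for all }e\text{ and }j\ge1.$$

Thus, $Y$ is neither intervened on nor confounded. The distribution of $\xi$ may change with $e$. In particular, the non-descendants may follow nonlinear mechanisms and undergo arbitrary interventions.

The *children* of $Y$ are the indices $j$ with $B_{j0}\ne0$. The learner knows neither the graph nor the targets of the interventions. The goal is to estimate $\beta^*$ in Euclidean norm. Pooled least squares fails to do so because it also uses the children.

### 2.1 Existing Invariance Notions & Algorithms

**Subset search.** Invariant causal prediction (Peters et al., 2016) tests subsets of covariates for invariance. Fan et al. (2024) obtain sparse-regression rates with a combinatorial objective, and Zhang et al. (2026) use mixed-integer programming. These methods have no polynomial running time guarantee. Gu et al. (2025) prove NP-hardness in a model where the mechanisms of the covariates may change arbitrarily. They also give a relaxation that is exact under an additional condition on small invariant subsets. Screening covariates by regression reduces the search, but it can discard a parent whose coefficient is canceled through a child.

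**Moment invariance.** The causal Dantzig (Rothenhäusler et al., 2019) solves a linear program. Its estimation guarantees require a difference of Gram matrices to be invertible, at least on a cone of nearly sparse vectors. When only one child is perturbed, this difference has rank one. Related estimators trade pooled risk against invariance (Kania and Wit, 2022; Shen et al., 2023; Berarducci et al., 2026). Their focus is robust prediction.

**Risk invariance.** Equalizing losses across environments leads to non-convex problems (Krueger et al., 2021). The closest work to ours is NegDRO (Wang et al., 2024), which solves such a problem by gradient methods and also considers limited interventions. It needs a *dominance* condition: some weighted contrast of the second moments of the interventions must be positive semidefinite. With two environments, this fails if one child becomes more noisy and another less noisy. The finite-sample bounds we know for NegDRO are polynomial in $d$ and decay no faster than $n^{-1/4}$.

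The population principle that the most predictive invariant model is causal once the children are perturbed appears in Pfister et al. (2021) and Wang et al. (2024). Our concern is to estimate this model efficiently and at the optimal rate.

## 3. Optimal Estimator under Limited Interventions

We work with tuples $\Theta=(\theta^1,\dots,\theta^E)$ of vectors in $\mathbb R^{d+1}$. A tuple defines one linear function of $W$ per environment. Let $\mathcal W\Theta\in\mathbb R^N$ have entries $\theta^{e\top}W^e_i$, and let
$$\|f\|_N^2=\frac1N\sum_{i=1}^Nf_i^2,\qquad\|\Theta\|_{2,1}=\sum_{j=0}^d\big(\operatorname{avg}_e(\theta^e_j)^2\big)^{1/2}.$$
We use the subspaces of *shared* and *zero-sum* tuples,
$$\mathcal A=\{\Theta:\theta^1=\dots=\theta^E\},\qquad\mathcal B=\Big\{\Theta:\sum_e\theta^e=0\Big\}.$$
We identify a vector $\theta$ with $(\theta,\dots,\theta)\in\mathcal A$ and write $\mathcal A_X=\{\theta\in\mathcal A:\theta_0=0\}$.

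**Algorithm 1: Function `Fit`**

**Input:** a subspace $\mathcal S$, a response $f\in\mathbb R^N$, and a penalty $\eta>0$.

**Output:** any solution, denoted by $\mathrm{Fit}_{\mathcal S}(f)$, of the convex problem
$$\min_{\Theta\in\mathcal S}\ \tfrac12\|f-\mathcal W\Theta\|_N^2+\eta\|\Theta\|_{2,1}.\tag{2}$$

On $\mathcal A$ and $\mathcal A_X$, this is a pooled Lasso. On $\mathcal B$, it is a group Lasso with linear constraints. Our analysis uses three assumptions.

**Assumption 3.1.** For some $\kappa\ge1$, every environment satisfies $S_e\succeq I/\kappa$ and $\|u^\top W\|_{\psi_2}\le\kappa\|u\|_2$ for all $u$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Assumption 3.2.** There is a set $K\subseteq\{1,\dots,d\}$ containing the children such that $\mathbb E_e[\xi_j\xi_l]=0$ for all $e$, $j\in K$ and $l\in\{1,\dots,d\}\setminus K$. The set $J$ consisting of $0$, the indices in $K$, and their parents in (1) has at most $s$ elements.

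In a structural causal model with independent centered noises, we can take $K$ to be the children. Then $J$ consists of $Y$ and its Markov blanket. The rest of the graph may be dense.

Let $\Omega_e=\mathbb E_e[\xi_K\xi_K^\top]$.

**Assumption 3.3.** For some $\lambda\in(0,1]$,
$$\big(\operatorname{avg}_e\Omega_e^{-1}\big)^{-1}\preceq(1-\lambda^2)\operatorname{avg}_e\Omega_e.$$

For diagonal $\Omega_e$, this holds for some $\lambda>0$ exactly when no noise in $K$ has the same variance in all environments. With two environments and variances $v_{j1},v_{j2}$, we can take
$$\lambda=\min_{j\in K}\frac{|v_{j1}-v_{j2}|}{v_{j1}+v_{j2}}.$$
The changes may have either sign.

For a window $h\in(0,1]$, define
$$w_0=\frac{3h}{4\pi},\qquad w_t=\frac{3h}{2\pi}\left(\frac{\sin(ht/2)}{ht/2}\right)^4\quad(t\ge1).\tag{3}$$

**Algorithm 2: `ReflectLasso`**

**Input:** the data, with outcome vector $y\in\mathbb R^N$; a penalty $\eta$; a window $h$.

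1. Set $T=\lceil n^{1/6}/h\rceil$ and $f_0=y-\mathcal W\,\mathrm{Fit}_{\mathcal A_X}(y)$.
2. For $t=0,\dots,T-1$, compute
$$f_t'=f_t-2\mathcal W\,\mathrm{Fit}_{\mathcal B}(f_t),\qquad f_{t+1}=2\mathcal W\,\mathrm{Fit}_{\mathcal A}(f_t')-f_t'.$$
3. Set $\hat\theta=\mathrm{Fit}_{\mathcal A}\big(\sum_{t=0}^Tw_tf_t\big)$.

**Output:** $\hat\beta=-(\hat\theta_1,\dots,\hat\theta_d)/\hat\theta_0$, or $0$ if $\hat\theta_0=0$.

At the population level, the least-squares residual is a multiple of $\varepsilon$ plus a combination of the noises in $K$. Step 2 applies two reflections. Their product fixes $\varepsilon$ and rotates the remaining components by angles of at least $2\lambda$. The average in Step 3 cancels the rotating components.

All population iterates are sparse, so Lasso fits can stand in for the projections that define the reflections. Moreover, reflection through a Lasso fit is 1-Lipschitz. The sampling errors therefore accumulate only additively.

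From now on, $c$, $C$ and $C_1$ denote positive constants that depend only on $\kappa$. The values of $c$ and $C$ may change between occurrences. For a failure probability $\alpha\in(0,1/2]$, set
$$L=\log(dnE/\alpha),\qquad\tau=\sqrt{sL/n},\qquad\eta=C_1\sqrt{L/n},$$
where $C_1$ is sufficiently large. All proofs are in the appendix.

**Theorem 3.4 (Error of Algorithm 2).** Suppose Assumptions 3.1–3.3 hold, $h\le\lambda$, and $\tau\le ch$. With probability at least $1-\alpha$,
$$\|\hat\beta-\beta^*\|_2\le\frac Ch\sqrt{\frac{s\log(dnE/\alpha)}n}.$$

The theorem allows arbitrarily small coefficients and exact cancellations between paths. If every nonzero $|\beta_j^*|$ exceeds twice the bound, thresholding $\hat\beta$ recovers the direct causes exactly. The next theorem shows that the rate obtained with $h=\lambda$ is optimal.

**Theorem 3.5 (Minimax lower bound).** Let $E=2$, $\kappa=10$, $\lambda\in(0,1/2]$, $s\ge3$, and $D:=\min\{d,\lambda^2n\}\ge Cs$. For every estimator $\tilde\beta$, there is a Gaussian model satisfying Assumptions 3.1–3.3 in which, with probability at least $1/2$,
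$$\|\tilde\beta-\beta^*\|_2\ge\frac c\lambda\sqrt{\frac{s\log(D/s)}n}.$$
In this model, $Y$ has one child, and no other variable is intervened on.

For constant $\alpha$, the two bounds differ by at most $O(\sqrt{\log(dn)})$. They agree up to a constant whenever $D/s\ge(dn)^\gamma$ for a fixed $\gamma>0$. This includes settings with $d\gg n$.

**Complexity Analysis.** Algorithm 2 solves $2T+2=O(n^{1/6}/h)$ second-order cone programs, and $T\le n$ under the conditions of Theorem 3.4. It is enough to solve each one to objective accuracy $\eta^2$ (see the remark after Lemma A.6). Hence, the running time is polynomial in $n$, $d$ and $E$, with an exponent that does not depend on $s$.

**Unknown Intervention Strength.** Given an upper bound $s$, the window can be selected by the method of Lepskii (1991). Run the algorithm for all dyadic $h\in[\tau/c,1]$. Choose the largest $h$ such that $\|\hat\beta_h-\hat\beta_{h'}\|_2\le2C\tau/h'$ for all smaller grid points $h'$.

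A union bound over the $O(\log n)$ grid points changes only the constants. If $\lambda\ge2\tau/c$, the largest grid point $h^*\le\lambda$ passes the test. The selected estimator therefore has error at most $3C\tau/h^*\le6C\tau/\lambda$.

## 4. Beyond Uncorrelated Interventions

An intervention on a child may have side effects on other covariates. These covariates must then be included in $K$. If the side effects are weak, Assumption 3.3 holds only with a very small $\lambda$, even though the children are strongly perturbed.

We treat this case under a dominance condition of the type used by Wang et al. (2024). Let $b=(B_{j0})_{j\in K}$ be the vector of direct effects of $Y$.

**Assumption 4.1.** For some $\lambda\in(0,1]$, there are numbers $a_e$ such that
$$\sum_ea_e=0,\qquad\operatorname{avg}_ea_e^2\le1,\qquad\operatorname{avg}_e\,a_e\Omega_e\succeq\lambda\,bb^\top.$$

The learner does not know the numbers $a_e$. Note that Assumption 3.2 always holds with $K=\{1,\dots,d\}$ and $s=d+1$.

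**Theorem 4.2.** Suppose Assumptions 3.1, 3.2 and 4.1 hold, and $\tau\le c\lambda$. Run Algorithm 2 with $h=(\lambda\tau^2)^{1/3}$. With probability at least $1-\alpha$,
$$\|\hat\beta-\beta^*\|_2\le C\left(\frac{s\log(dnE/\alpha)}{\lambda^2n}\right)^{1/6}.$$

The exponent cannot be improved, even with two covariates.

**Theorem 4.3.** Let $d=E=2$, $s=3$, $\kappa=10$, $\lambda\in(0,1/2]$, and $\lambda^2n\ge1$. For every estimator $\tilde\beta$, there is a Gaussian model satisfying Assumptions 3.1, 3.2 and 4.1 in which, with probability at least $3/8$,
$$\|\tilde\beta-\beta^*\|_2\ge\tfrac1{24}(\lambda^2n)^{-1/6}.$$
In this model, the first environment has independent noises. The second is obtained by adding random shifts to the noises of the covariates.

**Limitations.** 1) Unlike the causal Dantzig, our method does not allow hidden confounding of the outcome. 2) The coefficients of the descendants must be fixed, which excludes hard interventions on them. 3) The lower bounds concern two environments. We do not claim optimal dependence on $E$ when $E$ grows.

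## 5. Conclusion

We studied the estimation of direct causal effects when only the children of the outcome are known to be perturbed. A sequence of convex regressions attains the minimax rate in high dimensions, without subset search, faithfulness or dominance. Under dominance with correlated interventions, the same algorithm attains the optimal exponent $1/6$.

## A. Appendix

### A.1 Notes on the Techniques

The geometry of two reflections is classical (Halmos, 1969) and underlies the quantum walk of Szegedy (2004). Averaging a rotation with band-limited weights appears in Boixo et al. (2009). The nonexpansiveness of reflected proximal maps is the basis of operator splitting (Lions and Mercier, 1979). Frostig et al. (2016) compute spectral projections through repeated ridge regressions.

Lemma A.4 uses the transfer argument of Oliveira (2016). Lemma A.5 adapts the standard Lasso analysis (Bickel et al., 2009; Lounici et al., 2011). What allows us to combine these tools is Lemma A.1, which shows that the entire population trajectory stays supported on $J$.

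### A.2 Proofs

For tuples, define
$$\langle\Theta,\Phi\rangle_S=\operatorname{avg}_e\theta^{e\top}S_e\phi^e,\qquad\|\Theta\|_2^2=\operatorname{avg}_e\|\theta^e\|_2^2.$$
Assumption 3.1 gives $I/\kappa\preceq S_e\preceq\kappa^2I$, so $\|\cdot\|_S$ and $\|\cdot\|_2$ are equivalent up to constants. Let $P_{\mathcal S}$ be the orthogonal projection onto $\mathcal S$ under $\langle\cdot,\cdot\rangle_S$. A tuple is *supported on $J$* if all of its vectors are. Let $u_0,\dots,u_d$ be the standard basis.

Set $\xi_0=\varepsilon$. By (1), $\xi=RW$ for a matrix $R$ that does not depend on $e$. This matrix is invertible, since it is unit triangular in the causal order. Its row with index $0$ is $r^\top$, where $r=(1,-\beta^*)$.

Write $\theta^e=R^\top x^e$. Let $\mathcal H_0$, $\mathcal H_K$ and $\mathcal H_{\rm rest}$ consist of the tuples for which all $x^e$ are supported on $\{0\}$, on $K$, and on the remaining indices, respectively.

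Let $M$ be the restriction of $P_{\mathcal A}P_{\mathcal B}$ to $\mathcal A$. It is self-adjoint, its eigenvalues lie in $[0,1]$, and $\langle\theta,M\theta\rangle_S=\|P_{\mathcal B}\theta\|_S^2$. Finally, let
$$\theta^\circ=u_0-P_{\mathcal A_X}u_0,$$
the coefficient vector of the pooled least-squares residual.

We establish six lemmas before proving the theorems.

**Lemma A.1.** Under Assumptions 3.1 and 3.2, the following hold.

1. The spaces $\mathcal H_0$ and $\mathcal H_K$ are orthogonal. Each is invariant under $P_{\mathcal A}$ and $P_{\mathcal B}$, and their elements are supported on $J$.
2. $P_{\mathcal B}r=0$ and $\|r\|_2\le C$.
3. $S\theta^\circ=qu_0$ with $0<q\le\kappa^2$. Moreover, $\theta^\circ=\omega r+v$, where $\omega\in[\kappa^{-3},1]$ and $v\in\mathcal A\cap\mathcal H_K$.

**Proof.** In the coordinates $x^e$, the squared norm is $\operatorname{avg}_ex^{e\top}\Xi_ex^e$, where $\Xi_e=\mathbb E_e[\xi\xi^\top]$. Each $\Xi_e$ is positive definite and block diagonal, with blocks $\sigma^2$, $\Omega_e$, and one block for the remaining indices. Hence, $\mathcal H_0$, $\mathcal H_K$ and $\mathcal H_{\rm rest}$ are mutually orthogonal.

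The conditions defining $\mathcal A$ and $\mathcal B$ become $x^1=\dots=x^E$ and $\sum_ex^e=0$. They act separately on each block, so both projections do as well. The rows of $R$ indexed by $\{0\}\cup K$ are supported on $J$. This proves part 1.

For $\Theta\in\mathcal B$, we have $\langle r,\Theta\rangle_S=\sigma^2\operatorname{avg}_ex_0^e=0$. Since $\mathbb E_e[\varepsilon\,\beta^{*\top}X]=0$, we also have $\|r\|_S^2=\sigma^2\le\mathbb E_eY^2\le\kappa^2$. This proves part 2.

The vector $\theta^\circ$ is orthogonal to $\mathcal A_X$ and has $\theta^\circ_0=1$. Therefore, $\theta^\circ=qS^{-1}u_0$, where $q=1/(S^{-1})_{00}\ge1/\kappa$. We have
$$S^{-1}=R^\top(\operatorname{avg}_e\Xi_e)^{-1}R,\qquad Ru_0=(1,-b,0),$$
where the last vector is written in block form and we used that $K$ contains all children. It follows that
$$\theta^\circ=qR^\top\big(\sigma^{-2},\,-(\operatorname{avg}_e\Omega_e)^{-1}b,\,0\big)$$
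and that $(S^{-1})_{00}\ge\sigma^{-2}$. Part 3 holds with $\omega=q/\sigma^2$. ∎

**Lemma A.2.** The weights in (3) satisfy $\sum_{t\ge0}w_t=1$ and
$$\sum_{t\ge0}w_t\cos(tx)=0\ \ \text{for }x\in[2h,\pi],\qquad\sum_{t\ge0}tw_t\le\frac4h,\qquad\sum_{t>T}w_t\le\frac3{\sqrt n}.$$

**Proof.** Let $p$ be the density of a sum of four independent uniform variables on $[-h/2,h/2]$. It is continuous, vanishes outside $(-2h,2h)$, and satisfies $p(0)=2/(3h)$. Its characteristic function at $t$ is $(\sin(ht/2)/(ht/2))^4$, which is summable over the integers. Its Fourier series on $[-\pi,\pi]$ therefore gives
$$\sum_{t\ge0}w_t\cos(tx)=p(x)/p(0).$$
This proves the two identities.

Let $m=2/h\ge2$. Then $w_t\le\frac3{\pi m}\min\{1,(m/t)^4\}$ for $t\ge1$. Comparing sums with integrals,
$$\sum_ttw_t\le\frac3{\pi m}\left(\frac{m(m+1)}2+m+\frac{m^2}2\right)\le2m,\qquad\sum_{t>T}w_t\le\frac{m^3}{\pi T^3}\le\frac3{\sqrt n}.\qquad∎$$

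Define the population version of Algorithm 2 by
$$\Theta_0=\theta^\circ,\qquad\Theta_t'=(I-2P_{\mathcal B})\Theta_t,\qquad\Theta_{t+1}=(2P_{\mathcal A}-I)\Theta_t',\qquad\bar\Theta=\sum_{t=0}^Tw_t\Theta_t.$$
These tuples are deterministic. By Lemma A.1, they lie in $\mathcal H_0\oplus\mathcal H_K$. Since reflections are isometries, their $S$-norms are at most $\|\theta^\circ\|_S\le\|u_0\|_S\le\kappa$.

Let $v_h$ be the projection of $v$ onto the eigenspaces of $M$ with eigenvalues smaller than $h^2$, and let $\rho(h)=\|v_h\|_S$. Since $M$ preserves $\mathcal A\cap\mathcal H_K$, this space contains $v_h$.

**Lemma A.3.** $\|P_{\mathcal A}\bar\Theta-\omega r\|_S\le\rho(h)+3\kappa/\sqrt n$.

**Proof.** Let $U=(2P_{\mathcal A}-I)(I-2P_{\mathcal B})$. Its inverse is the product of the same reflections in the opposite order. Expanding the products gives, for $\theta\in\mathcal A$,
$$(U+U^{-1})\theta=2(I-2M)\theta,\qquad P_{\mathcal A}U\theta=(I-2M)\theta.$$
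Suppose $M\theta=(\sin^2\varphi)\,\theta$ with $\varphi\in[0,\pi/2]$. The first identity gives
$$U^{t+1}\theta+U^{t-1}\theta=2\cos(2\varphi)\,U^t\theta.$$
By the second identity and induction, $P_{\mathcal A}U^t\theta=\cos(2t\varphi)\,\theta$.

Thus, the operator $\sum_{t\ge0}w_tP_{\mathcal A}U^t$ multiplies $\theta$ by $\sum_tw_t\cos(2t\varphi)$. This number lies in $[-1,1]$ and equals $1$ if $\varphi=0$. By Lemma A.2, it equals $0$ if $\sin\varphi\ge h$, because then $2\varphi\in[2h,\pi]$.

Since $Mr=0$, this operator maps $\theta^\circ=\omega r+v$ to a vector within distance $\rho(h)$ of $\omega r$. The terms with $t>T$ contribute at most $3\kappa/\sqrt n$. ∎

**Lemma A.4.** Suppose Assumption 3.1 holds and $n\ge CL$. Fix at most $4n$ deterministic pairs $(\mathcal S,\Theta)$, where $\mathcal S$ is a subspace and $\|\Theta\|_S\le\kappa$. Let $\mu=(2\kappa)^{-1/2}$. With probability at least $1-\alpha$, every pair satisfies
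$$\big|\langle\mathcal W(\Theta-P_{\mathcal S}\Theta),\mathcal W\Delta\rangle_N\big|\le\tfrac\eta2\|\Delta\|_{2,1}\quad\text{for all }\Delta\in\mathcal S,\tag{4}$$
and
$$\mu\|\Delta\|_2\le\|\mathcal W\Delta\|_N+\eta\|\Delta\|_{2,1}\quad\text{for all tuples }\Delta.\tag{5}$$

**Proof.** Let $\hat S_e=\frac1n\sum_iW_i^eW_i^{e\top}$. Bernstein's inequality for products of sub-Gaussian variables (Vershynin, 2018, Lemma 2.7.7 and Corollary 2.8.3) states that, for fixed unit vectors $u,u'$ and $x\in[0,1]$,
$$\Pr\big(|u^\top(\hat S_e-S_e)u'|>x\big)\le2e^{-cnx^2}.\tag{6}$$

For one pair, let $\Gamma=(\gamma^e)_e=\Theta-P_{\mathcal S}\Theta$, so that $\|\Gamma\|_2\le C$. Apply (6) with a union bound over pairs, environments and coordinates. With probability at least $1-\alpha/2$, all pairs and environments satisfy
$$\|(\hat S_e-S_e)\gamma^e\|_\infty\le C\|\gamma^e\|_2\sqrt{L/n}.$$
Minkowski's inequality gives, for any $\Delta=(\delta^e)_e$,
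$$\big(\operatorname{avg}_e\|\delta^e\|_1^2\big)^{1/2}\le\|\Delta\|_{2,1}.\tag{7}$$
If $\Delta\in\mathcal S$, then $\langle\Gamma,\Delta\rangle_S=0$. By the Cauchy–Schwarz inequality and (7),
$$|\langle\mathcal W\Gamma,\mathcal W\Delta\rangle_N|=\big|\operatorname{avg}_e\delta^{e\top}(\hat S_e-S_e)\gamma^e\big|\le C\sqrt{L/n}\,\|\Gamma\|_2\|\Delta\|_{2,1}.$$
This proves (4) for sufficiently large $C_1$.

For (5), let $k=\lfloor c'n/L\rfloor\ge2$, where $c'$ is a small constant. On each support of size $\min\{k,d+1\}$, take a $1/4$-net of the unit sphere with at most $9^k$ points. There are at most $(9(d+1))^k$ points in total. The supremum of the absolute value of a quadratic form on a sphere is at most twice its maximum on such a net. By (6), with probability at least $1-2Ee^{-cn}\ge1-\alpha/2$,
$$|u^\top(\hat S_e-S_e)u|\le\mu^2\|u\|_2^2$$
for every $e$ and every $u$ with at most $k$ nonzero entries. Hence, the quadratic form of $A=\hat S_e-\mu^2I$ is nonnegative on these vectors, and $A_{jj}\le C$.

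Given $\delta\ne0$, consider the random vector that equals $\|\delta\|_1\operatorname{sign}(\delta_j)u_j$ with probability $|\delta_j|/\|\delta\|_1$. Let $V$ be the average of $k$ independent copies. Then
$$0\le\mathbb E[V^\top AV]\le(1-1/k)\,\delta^\top A\delta+C\|\delta\|_1^2/k.$$
Therefore, $\delta^\top A\delta\ge-\eta^2\|\delta\|_1^2$ for sufficiently large $C_1$. This implies
$$\mu\|\delta\|_2\le(\delta^\top\hat S_e\delta)^{1/2}+\eta\|\delta\|_1.$$
Apply this to each $\delta^e$, take the root mean square over $e$, and use (7) to obtain (5). ∎

**Lemma A.5.** The function `Fit` has the following properties.

1. The map $f\mapsto f-2\mathcal W\,\mathrm{Fit}_{\mathcal S}(f)$ is 1-Lipschitz in $\|\cdot\|_N$.
2. Suppose (4) and (5) hold, $P_{\mathcal S}\Theta$ is supported on $J$, and $\eta\sqrt s\le\mu/8$. If $\|f-\mathcal W\Theta\|_N\le\zeta\le1$, then $\Delta=\mathrm{Fit}_{\mathcal S}(f)-P_{\mathcal S}\Theta$ satisfies
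$$\|\mathcal W\Delta\|_N+\|\Delta\|_2\le C(\tau+\zeta).$$

**Proof.** Let $\Phi,\tilde\Phi$ solve (2) for the responses $f,\tilde f$, and let $p,\tilde p$ be their fitted values. Optimality of $\Phi$ gives
$$\langle f-p,\tilde p-p\rangle_N\le\eta\big(\|\tilde\Phi\|_{2,1}-\|\Phi\|_{2,1}\big).$$
Adding the symmetric inequality yields $\|p-\tilde p\|_N^2\le\langle f-\tilde f,p-\tilde p\rangle_N$. Expanding $\|(f-\tilde f)-2(p-\tilde p)\|_N^2$ now proves part 1.

For part 2, let $x=\|\mathcal W\Delta\|_N$, $\ell=\|\Delta\|_2$ and $z=\|\Delta\|_{2,1}$. Since $P_{\mathcal S}\Theta$ is supported on $J$,
$$\|P_{\mathcal S}\Theta\|_{2,1}-\|P_{\mathcal S}\Theta+\Delta\|_{2,1}\le2\|\Delta_J\|_{2,1}-z\le2\sqrt s\,\ell-z.$$
Compare the objective (2) at its minimizer and at $P_{\mathcal S}\Theta$. Using (4), we obtain
$$\tfrac12x^2\le\zeta x+\tfrac\eta2z+\eta(2\sqrt s\,\ell-z).$$
Since $\zeta x\le\zeta^2+x^2/4$,
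$$\tfrac14x^2+\tfrac\eta2z\le\zeta^2+2\eta\sqrt s\,\ell.\tag{8}$$
By (5) and (8), $\mu\ell\le x+2\zeta^2+4\eta\sqrt s\,\ell$. Hence, $\ell\le2(x+2\zeta)/\mu$. Substituting this into (8) gives
$$\tfrac14x^2\le\zeta^2+\frac{4\eta\sqrt s}\mu(x+2\zeta).$$
It follows that $x\le C(\zeta+\eta\sqrt s)$, and the same bound holds for $\ell$. Finally, $\eta\sqrt s=C_1\tau$. ∎

**Lemma A.6.** Suppose Assumptions 3.1 and 3.2 hold, $h\in(0,1]$, and $\tau/h+\rho(h)\le c$. With probability at least $1-\alpha$,
$$\|\hat\beta-\beta^*\|_2\le C\big(\tau/h+\rho(h)\big).$$

**Proof.** For sufficiently small $c$, the hypothesis implies $n\ge CL$ and $\eta\sqrt s\le\mu/8$. It also gives $h\ge\tau\ge n^{-1/2}$, so $T\le n$.

Apply Lemma A.4 to the $2T+2$ deterministic pairs
$$(\mathcal A_X,u_0),\qquad(\mathcal B,\Theta_t)\ \text{and}\ (\mathcal A,\Theta_t')\ \text{for }t<T,\qquad(\mathcal A,\bar\Theta).$$
We work on the resulting event. For each pair, $P_{\mathcal S}\Theta$ is supported on $J$ by Lemma A.1.

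**Step 1: error of one fit.** Part 2 of Lemma A.5 with $\zeta=0$ shows that every pair satisfies
$$\|\mathcal W\,\mathrm{Fit}_{\mathcal S}(\mathcal W\Theta)-\mathcal WP_{\mathcal S}\Theta\|_N\le\tau_0,\qquad\tau_0:=C\tau.\tag{9}$$
Since $y=\mathcal Wu_0$, this gives $\|f_0-\mathcal W\Theta_0\|_N\le\tau_0$.

**Step 2: accumulation of errors.** By part 1 of Lemma A.5,
$$\big\|f_t'-\big(\mathcal W\Theta_t-2\mathcal W\,\mathrm{Fit}_{\mathcal B}(\mathcal W\Theta_t)\big)\big\|_N\le\|f_t-\mathcal W\Theta_t\|_N.$$
Together with (9), this yields
$$\|f_t'-\mathcal W\Theta_t'\|_N\le\|f_t-\mathcal W\Theta_t\|_N+2\tau_0.$$
The same argument for the second reflection yields
$$\|f_{t+1}-\mathcal W\Theta_{t+1}\|_N\le\|f_t'-\mathcal W\Theta_t'\|_N+2\tau_0.$$
Hence, $\|f_t-\mathcal W\Theta_t\|_N\le(4t+1)\tau_0$. Concentration was applied only to the deterministic population tuples, so reusing the data at every step is valid. By Lemma A.2,
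$$\Big\|\sum_{t\le T}w_tf_t-\mathcal W\bar\Theta\Big\|_N\le\tau_0\sum_tw_t(4t+1)\le\frac{17\tau_0}h\le1.$$

**Step 3: the final fit.** Apply part 2 of Lemma A.5 to $(\mathcal A,\bar\Theta)$ with $\zeta=17\tau_0/h$, and then use Lemma A.3. The vector $\delta=\hat\theta-\omega r$ satisfies
$$\|\delta\|_2\le C\big(\tau/h+\rho(h)\big).$$
For sufficiently small $c$, this is at most $\omega/2$. Therefore, $\hat\theta_0\ge\omega/2\ge\kappa^{-3}/2$, and
$$\|\hat\beta-\beta^*\|_2=\Big\|\frac{\hat\theta}{\hat\theta_0}-r\Big\|_2=\frac{\|\delta-\delta_0r\|_2}{\hat\theta_0}\le C\|\delta\|_2.\qquad∎$$

*Remark on inexact solutions.* An objective error of $\eta^2$ in (2) changes the fitted values by at most $\sqrt2\eta$, by strong convexity in the fitted values. This is absorbed into $\tau_0$. In the final fit, it adds $\eta^2\le C\zeta^2$ to the right side of (8). Only the constants change.

**Proof [Theorem 3.4].** Let $\theta\in\mathcal A\cap\mathcal H_K$, and write $\theta=R^\top(0,x,0)$. Let $H=(\operatorname{avg}_e\Omega_e^{-1})^{-1}$. By Lemma A.1, the projection of $\theta$ onto $\mathcal B$ lies in $\mathcal H_K$. Therefore,
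$$\|\theta-P_{\mathcal B}\theta\|_S^2=\min\big\{\operatorname{avg}_ez^{e\top}\Omega_ez^e:\ \operatorname{avg}_ez^e=x\big\}=x^\top Hx,$$
where the minimum is attained at $z^e=\Omega_e^{-1}Hx$. Assumption 3.3 now gives
$$\|P_{\mathcal B}\theta\|_S^2=x^\top(\operatorname{avg}_e\Omega_e-H)x\ge\lambda^2\|\theta\|_S^2.$$
All eigenvalues of $M$ on $\mathcal A\cap\mathcal H_K$ are thus at least $\lambda^2\ge h^2$. Hence, $\rho(h)=0$, and Lemma A.6 completes the proof. ∎

**Proof [Theorem 4.2].** Write $v_h=R^\top(0,x,0)$. By Lemma A.1, $r$ is orthogonal to $v_h$ and $S\theta^\circ=qu_0$. Therefore,
$$\rho(h)^2=\langle v,v_h\rangle_S=\langle\theta^\circ,v_h\rangle_S=q\,u_0^\top v_h=-q\,b^\top x.\tag{10}$$

The tuple $\Phi=(a_ev_h)_e$ lies in $\mathcal B$ and satisfies $\|\Phi\|_S\le\kappa\|v_h\|_2\le C\rho(h)$. By the definition of $v_h$, we also have $\|P_{\mathcal B}v_h\|_S\le h\rho(h)$. Assumption 4.1 gives
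$$\lambda(b^\top x)^2\le\operatorname{avg}_ea_e\,x^\top\Omega_ex=\langle v_h,\Phi\rangle_S=\langle P_{\mathcal B}v_h,\Phi\rangle_S\le Ch\rho(h)^2.$$
Combining this with (10) yields $\rho(h)\le C\sqrt{h/\lambda}$.

For $h=(\lambda\tau^2)^{1/3}\le1$, both $\tau/h$ and $\sqrt{h/\lambda}$ equal $(\tau/\lambda)^{1/3}$. The result follows from Lemma A.6. ∎

The two lower bounds use a common construction. Let $1\le m\le d-1$ and $t>0$ with $mt^2\le1$. For independent standard normal variables $Z_0,\dots,Z_d$, define the first environment by
$$Y=Z_0,\qquad X_d=Y+Z_d,\qquad X_j=tX_d+Z_j\ \ (1\le j\le m),\qquad X_j=Z_j\ \ (m<j<d).\tag{11}$$
The coefficient matrix $G$ of this system satisfies $\|G\|_{\rm op}\le1$ and $G^3=0$. Hence, $\|I-G\|_{\rm op}\le2$ and $\|(I-G)^{-1}\|_{\rm op}\le3$. This gives $I/4\preceq S_1\preceq9I$.

For any $A\subseteq\{1,\dots,m\}$ with $|A|=k$, Gaussian conditioning gives another causal representation of the same distribution:
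$$Y=\frac t{1+2kt^2}\sum_{j\in A}X_j+\varepsilon,\qquad X_d=\frac{Y+t\sum_{j\in A}X_j}{1+kt^2}+\xi_d.\tag{12}$$
The equations $X_j=tX_d+Z_j$ are kept for $j\in\{1,\dots,m\}\setminus A$. The variables in $A$ and those with $m<j<d$ are non-descendants, and $X_d$ is the only child of $Y$. The variables $X_A$, $\varepsilon$, $\xi_d$ and the noises of the remaining covariates are mutually independent. Moreover, $\operatorname{Var}(\xi_d)=1/(1+kt^2)\le1$. The causal vector is
$$\beta_A=\frac t{1+2kt^2}\mathbf 1_A.$$

For covariance matrices $\Sigma,\Sigma'\succeq I/4$, bounding the Kullback–Leibler divergence by its symmetrized version gives
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)\le\tfrac12\operatorname{tr}\big(\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big)\le8\|\Sigma-\Sigma'\|_F^2.\tag{13}$$

**Proof [Theorem 3.5].** Set $k=s-2$, $m=\lfloor\sqrt{kD}\rfloor$, and
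$$t^2=\frac{c_0\log(m/k)}{\lambda^2n},$$
where $c_0\le1$ is a small absolute constant. Since $D\ge Cs$, we have $m\le d-1$, the ratio $m/k$ exceeds a large constant, and $\log(m/k)\ge c\log(D/s)$. In addition,
$$mt^2\le\frac{m^2}{k\lambda^2n}\le1.$$

**Step 1: the models.** For each $k$-subset $A$, use representation (12). In the second environment, add an independent $\mathcal N(0,4\lambda)$ variable to $\xi_d$. The resulting covariance matrix is
$$S_2^A=S_1+4\lambda g_Ag_A^\top,\qquad g_A=u_d+t\sum_{j\in\{1,\dots,m\}\setminus A}u_j.$$
Since $\|g_A\|_2^2\le2$, its eigenvalues lie in $[1/4,13]$. Assumption 3.1 therefore holds with $\kappa=10$. Assumption 3.2 holds with $K=\{d\}$ and $J=\{0,d\}\cup A$. Assumption 3.3 holds because
$$\frac{4\lambda}{2\operatorname{Var}_1(\xi_d)+4\lambda}\ge\frac{4\lambda}{2+4\lambda}\ge\lambda.$$

**Step 2: the testing bound.** Let $\mathbb P_A$ be the law of the data, and define $\mathbb P_\varnothing$ in the same way. The first environment does not depend on $A$, and
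$$\|g_Ag_A^\top-g_\varnothing g_\varnothing^\top\|_F\le2\sqrt2\,t\sqrt k.$$
By (13),
$$\mathrm{KL}(\mathbb P_A\|\mathbb P_\varnothing)\le1024\,n\lambda^2t^2k=1024\,c_0k\log(m/k).$$

For $m\ge8k$, the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Chapter 4) provides a family $\mathcal F$ of $k$-subsets of $\{1,\dots,m\}$ whose pairwise symmetric differences have size at least $k/2$, with
$$\log|\mathcal F|\ge\frac k8\log\Big(1+\frac m{2k}\Big).$$
By Fano's inequality, every test for $A\in\mathcal F$ has worst-case error probability at least
$$1-\frac{\max_A\mathrm{KL}(\mathbb P_A\|\mathbb P_\varnothing)+\log2}{\log|\mathcal F|}\ge\frac12,$$
provided $c_0$ is small and $m/k$ is large.

Distinct members of $\mathcal F$ satisfy $\|\beta_A-\beta_{A'}\|_2\ge(t/3)\sqrt{k/2}$. An estimate whose error is less than half of this distance identifies $A$. Hence, in one of the models, the error is at least $(t/6)\sqrt{k/2}$ with probability at least $1/2$. Since $k\ge s/3$, the theorem follows. ∎

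**Proof [Theorem 4.3].** Use (11) with $d=2$, $m=1$ and $t=\frac14(\lambda^2n)^{-1/6}$. Let $\beta=t/(1+2t^2)\in[t/3,t]$ and $K=\{1,2\}$. Let $G_1,G_2$ be independent $\mathcal N(0,4\lambda)$ variables that are independent of all other noises.

**Step 1: the first model.** Use representation (12) with $A=\varnothing$. Then $\beta^*=0$ and $b=(0,1)$. In the second environment, add $t(G_1-G_2)$ to $\xi_1$ and $G_2$ to $\xi_2$. This shifts $(Y,X_1,X_2)$ by
$$(0,\ tG_1,\ G_2).$$
With $(a_1,a_2)=(-1,1)$,
$$\operatorname{avg}_ea_e\Omega_e-\lambda bb^\top=\lambda\begin{pmatrix}4t^2&-2t\\-2t&1\end{pmatrix}\succeq0.$$
Thus, Assumption 4.1 holds.

**Step 2: the second model.** Use representation (12) with $A=\{1\}$. Then $\beta^*=(\beta,0)$ and $b=(0,(1+t^2)^{-1})$. In the second environment, add $tG_1$ to $\xi_1$ and add
$$G_2-\frac{(\beta+t)\,t}{1+t^2}G_1$$
to $\xi_2$. This shifts $(Y,X_1,X_2)$ by
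$$(\beta tG_1,\ tG_1,\ G_2).$$
The variable $G_2$ enters only $\xi_2$ and is independent of $G_1$. Therefore,
$$\tfrac12(\Omega_2-\Omega_1)\succeq2\lambda\operatorname{diag}(0,1)\succeq\lambda bb^\top,$$
and Assumption 4.1 holds again.

In both models, $\varepsilon$ is unchanged, and all covariance eigenvalues lie in $[1/4,13]$. Hence, Definition 2.1 and Assumption 3.1 are satisfied. Assumption 3.2 holds because $K$ contains both covariates.

**Step 3: the testing bound.** The two models agree in the first environment. In the second, their covariance matrices differ in Frobenius norm by
$$4\lambda t^2\sqrt{2\beta^2+\beta^4}\le8\lambda t^3.$$
By (13), the divergence between the laws of the data is at most $512\,n\lambda^2t^6=1/8$. Pinsker's inequality bounds their total variation distance by $1/4$. Every test therefore errs with probability at least $3/8$ under one of the two models.

The two causal vectors are at distance $\beta\ge t/3$. Consequently, in one of the models, the estimation error is at least $t/6=\frac1{24}(\lambda^2n)^{-1/6}$ with probability at least $3/8$. ∎
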